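# Convergence of Robust Optimization Dynamics: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ebrahimi, Elia, and Vaidya introduced a continuous-time system for convex–concave robust optimization and stated that every trajectory converges to an optimal primal–dual solution. We show that this statement is false: a robust quadratic program with box uncertainty has periodic trajectories. We then give a short proof of a corrected theorem. Under the original hypotheses (smooth convex–concave data, a strictly convex objective, Slater's condition, and positive regularization weights), the decision variable always converges to the robust optimizer. The full state converges to an optimal solution if and only if complementary slackness for the uncertainty constraints holds asymptotically. This is automatic under a curvature condition that covers intersections of ellipsoids. Writing each uncertainty constraint $h\le0$ as $e^h-1\le0$ enforces the condition without changing the optimal solutions. With this description of the uncertainty sets, the full original conclusion holds for every problem in the original class.**

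## I. Introduction

A robust optimization ($\mathcal{RO}$) problem asks for the best decision that remains feasible for all parameter values in given uncertainty sets [1]. Ebrahimi, Elia, and Vaidya [2], extending their conference paper [3], proposed a dynamical system in which the decision, the uncertain parameters, and two families of multipliers evolve together. Their main result [2, Theorem 4] asserts that the whole state converges to a single optimal solution from any initial condition.

The system descends from the primal–dual dynamics of [4] and [5]. For strictly convex programs, a rigorous convergence analysis of those dynamics is given in [6]. Without strictness, oscillations can persist, and they are characterized in [7] and [8]. These results do not apply directly to the system of [2], whose Lagrangian is not jointly concave in the maximizing variables. Joint concavity can be restored by a change of variables, which leads to the different algorithms of [9]. The argument in [2] instead combines a saddle point lemma, a characterization of equilibria, a Lyapunov estimate, an invariance principle for discontinuous systems, and semistability theory.

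**Theorem 4 of [2] is false as stated**, so it cannot be proved verbatim. The contributions of this paper are the following.

1. We give an explicit periodic trajectory for a problem that satisfies all the hypotheses of [2] (Proposition 1).
2. Under those hypotheses, we prove that the decision variable converges, and we characterize the trajectories whose full state converges to an optimal solution. All trajectories do so under an additional curvature condition (Theorem 1).
3. We show that an equivalent description of the uncertainty sets always satisfies this condition, so no problem in the original class is lost (Corollary 1).

The proof consists of one dissipation inequality and four short steps. We use the Lyapunov function of [2], but group its derivative into two tangent approximations per constraint. This removes the need for a saddle point lemma. It also retains the remainder terms from which the optimality conditions can be read off at a limit point. No lemma of [2], invariance theorem, or semistability theorem is invoked. Cited results serve only to show that multipliers and trajectories exist.

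Several other ingredients are known. Step 1 of the proof is LaSalle's classical argument, written out, and Step 4 is the usual recentering argument, as in [6]. The fact that a vanishing tangent gap forces equal gradients is used for ordinary saddle flows in [8, Proposition 4]. Transforming constraints to suppress oscillations goes back to [4] and [5]; see also [7].

Sections II–IV fix the notation, the problem, and the optimality conditions. Section V contains the counterexample and the main theorem. Section VI treats general uncertainty sets, and Section VII concludes. The two routine existence proofs are in the Appendix.

## II. Notation

Let $[N]=\{0,\dots,N\}$ and $[N]^+=\{1,\dots,N\}$. For $y\ge0$, set $[g]^+_y=g$ if $y>0$ and $[g]^+_y=\max\{g,0\}$ if $y=0$. The operation acts componentwise on vectors. From the definition,

$$y\,[g]_y^+=yg,\qquad [g]_y^+\ge g, \tag{1}$$

and therefore

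$$(y-\tilde y)\,[g]_y^+\le(y-\tilde y)\,g\qquad\text{for all }\tilde y\ge0. \tag{2}$$

A trajectory is a locally absolutely continuous curve that satisfies the differential equation almost everywhere.

## III. Robust Optimization Problems

For $i\in[N]$, let $f_i:\mathbb R^n\times\mathbb R^{m_i}\to\mathbb R$ and $h_i=(h_{i1},\dots,h_{iK_i}):\mathbb R^{m_i}\to\mathbb R^{K_i}$. Define

$$\mathcal U_i=\{u_i:h_i(u_i)\le0\},\qquad \mathcal F_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i).$$

The problem studied in [2] is

$$\min_x\ \mathcal F_0(x)+\sum_{i=1}^Nc_i\mathcal F_i(x)\quad\text{s.t.}\quad\mathcal F_i(x)\le0,\ \ i\in[N]^+, \tag{3}$$

under the following hypotheses.

**Assumption 1.** *All $f_i$ and $h_{ij}$ are $C^1$ with locally Lipschitz gradients. Each $h_{ij}$ is convex, and each $f_i$ is convex in $x$ and concave in $u_i$. For $u_0\in\mathcal U_0$, the function $f_0(\cdot,u_0)$ is strictly convex.*

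**Assumption 2.** *The sets $\mathcal U_i$ are compact and (3) has a minimizer. Slater's condition holds at both levels: each system $h_i(u_i)<0$ has a solution, and some $x$ satisfies $\mathcal F_i(x)<0$ for all $i\in[N]^+$.*

**Assumption 3.** *The weights $c_1,\dots,c_N$ are positive.*

**Remark 1.** Trajectories may leave the sets $\mathcal U_i$, so convexity and concavity are understood on the whole space, as they are used in [2, (30)–(32)]. Assumption 3 is a standing assumption of [2] and is invoked in the proof of its Theorem 4.

## IV. KKT Conditions

The state is $z=(x,\lambda,u,v)$, with $\lambda\in\mathbb R^N_+$, $u_i\in\mathbb R^{m_i}$, and $v_i\in\mathbb R_+^{K_i}$ for $i\in[N]$. Let $\mathbb S$ be the set of such states. We write

$$a_0=1,\qquad a_i=c_i+\lambda_i\ \ (i\in[N]^+),\qquad \ell_i(x,u_i,v_i)=f_i(x,u_i)-v_i^\top h_i(u_i).$$

For a state $z^\star$, let $a_i^\star$ be the corresponding weights and let $f_i^\star=f_i(x^\star,u_i^\star)$. As in [2, (18)–(21)], the *optimal $\mathcal{RO}$ solutions* are the points $z^\star\in\mathbb S$ that satisfy the Karush–Kuhn–Tucker (KKT) conditions

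$$\sum_{i=0}^Na_i^\star\nabla_xf_i(x^\star,u_i^\star)=0, \tag{4}$$

$$\nabla_{u_i}\ell_i(x^\star,u_i^\star,v_i^\star)=0,\qquad i\in[N], \tag{5}$$

$$h_{ij}(u_i^\star)\le0,\quad v_{ij}^\star h_{ij}(u_i^\star)=0,\qquad i\in[N],\ j\in[K_i]^+, \tag{6}$$

$$f_i^\star\le0,\quad\lambda_i^\star f_i^\star=0,\qquad i\in[N]^+. \tag{7}$$

The following standard fact is proved in the Appendix. It is the only place where Assumption 2 is used.

**Lemma 1.** *Under Assumptions 1–3, an optimal $\mathcal{RO}$ solution exists. The component $x^\star$ of any such solution is the unique minimizer of (3).*

## V. Dynamical System and Its Convergence

### $\mathcal{RO}$ Dynamics

In our notation, the system [2, (23)] is

$$\begin{cases}\dot x=-\sum_{i=0}^Na_i\nabla_xf_i(x,u_i),\\ \dot\lambda_i=[\ell_i(x,u_i,v_i)]^+_{\lambda_i},&i\in[N]^+,\\ \dot u_i=\nabla_{u_i}\ell_i(x,u_i,v_i),&i\in[N],\\ \dot v_i=[a_ih_i(u_i)]^+_{v_i},&i\in[N].\end{cases} \tag{8}$$

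### A Counterexample

**Proposition 1.** *There is a problem satisfying Assumptions 1–3 for which (8) has nonconstant periodic trajectories that contain no optimal $\mathcal{RO}$ solution.*

*Proof.* Take $n=N=1$, $0<c_1<1$, and

$$f_0=\tfrac12(x-4)^2-u_0^2,\qquad h_0=u_0^2-1,\qquad f_1=(u_{11}+u_{12}+u_{13})\,x-3.$$

Describe $\mathcal U_1=[-1,1]^3$ by $h_{1j}=u_{1j}-1$ and $h_{1,j+3}=-u_{1j}-1$ for $j=1,2,3$. The robust constraint is $|x|\le1$, and Assumptions 1–3 hold.

For $0\le r<1$ and $\theta_j=t+2\pi j/3$, set

$$x=1,\qquad\lambda_1=1-c_1,\qquad u_0=v_0=0,$$

$$u_{1j}=1+r\cos\theta_j,\qquad v_{1j}=1+r\sin\theta_j,\qquad v_{1,j+3}=0\qquad(j=1,2,3).$$

Then $a_1=1$ and $\sum_j\cos\theta_j=\sum_j\sin2\theta_j=0$. The right-hand side of the $x$-equation is $3-\sum_ju_{1j}=0$, and that of the $\lambda_1$-equation is

$$\ell_1=-\sum_{j=1}^3(1+r\sin\theta_j)\,r\cos\theta_j=0.$$

The equations for $u_{1j}$ and $v_{1j}$ reduce to $\dot u_{1j}=1-v_{1j}$ and $\dot v_{1j}=u_{1j}-1$, which hold. The right-hand sides for $u_0$, $v_0$, and $v_{1,j+3}$ vanish, because $u_0=0$, $h_0<0$, and $h_{1,j+3}<0$. Hence the curve is a trajectory.

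The three cosines sum to zero and never all vanish, so one of them is positive at each time. For $r>0$ we therefore have $u_1(t)\notin\mathcal U_1$ for all $t$, and (6) fails on the whole orbit. ∎

**Remark 2.** For $r=0$, the curve is an optimal solution $z^\star$ with $\lambda_1^\star>0$. The example thus contradicts both Theorem 4 and Corollary 1 of [2], even locally. With $\mathcal L=\sum_ia_i\ell_i$, the proof in [2] concludes that $z$ is optimal whenever

$$\mathcal L(x^\star,\lambda,u,v^\star)=\mathcal L(z^\star)=\mathcal L(x,\lambda^\star,u^\star,v).$$

This is the step that fails: all three values equal $9/2$ on the orbits above.

### Lyapunov Function and Dissipation

Fix an optimal $\mathcal{RO}$ solution $z^\star$. The Lyapunov function of [2] is

$$V(z)=\tfrac12\|x-x^\star\|^2+\tfrac12\|\lambda-\lambda^\star\|^2+\tfrac12\sum_{i=0}^N\Big(a_i^\star\|u_i-u_i^\star\|^2+\|v_i-v_i^\star\|^2\Big).$$

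Since every $a_i^\star$ is positive, $V$ is a positive definite quadratic form in $z-z^\star$. Define

$$\varphi(x)=\sum_{i=0}^Na_i^\star\big(f_i(x,u_i^\star)-f_i^\star\big),$$

$$B_i(z)=\ell_i(x,u_i,v_i)+(u_i^\star-u_i)^\top\nabla_{u_i}\ell_i(x,u_i,v_i)-\ell_i(x,u_i^\star,v_i).$$

The function $\varphi$ is strictly convex, with $\varphi(x^\star)=0$ and, by (4), $\nabla\varphi(x^\star)=0$. Hence $\varphi(x)>0$ for $x\ne x^\star$. The quantity $B_i$ is the gap between a concave function and its tangent, so $B_i\ge0$. Together with (6) and (7), this shows that every term of

$$D(z)=\varphi(x)+\sum_{i=0}^Na_i^\star B_i(z)+\sum_{i=0}^Na_i^\star\big(-v_i^\top h_i(u_i^\star)\big)+\sum_{i=1}^N(-\lambda_if_i^\star)$$

is nonnegative on $\mathbb S$.

**Lemma 2 (Dissipation).** *Under Assumptions 1–3, the derivative of $V$ along (8) satisfies $\dot V\le-D$ on $\mathbb S$.*

*Proof.* Differentiate $V$, remove the projections by (2), and write $\lambda_i-\lambda_i^\star=a_i-a_i^\star$. Collecting the coefficients of $a_i$ and $a_i^\star$, and using $a_0=a_0^\star$, we obtain

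$$\dot V\le\sum_{i=0}^N(a_iP_i-a_i^\star Q_i),$$

where

$$\begin{aligned}P_i&=f_i(x,u_i)+(x^\star-x)^\top\nabla_xf_i(x,u_i)-v_i^{\star\top}h_i(u_i),\\ Q_i&=\ell_i(x,u_i,v_i)+(u_i^\star-u_i)^\top\nabla_{u_i}\ell_i(x,u_i,v_i).\end{aligned}$$

Convexity in $x$, then concavity in $u_i$ with (5), and then (6) give

$$P_i\le\ell_i(x^\star,u_i,v_i^\star)\le\ell_i(x^\star,u_i^\star,v_i^\star)=f_i^\star.$$

By (7), it follows that $\sum_ia_iP_i\le\sum_ia_i^\star f_i^\star+\sum_{i\ge1}\lambda_if_i^\star$. By the definition of $B_i$, we have $Q_i=B_i+f_i(x,u_i^\star)-v_i^\top h_i(u_i^\star)$. Substituting both expressions proves the lemma. ∎

### Well-Posedness

Lemma 2 confines trajectories to the compact sublevel sets of $V$. The following routine consequence is proved in the Appendix.

**Lemma 3.** *Under Assumptions 1–3, exactly one trajectory of (8) starts at each point of $\mathbb S$. It is defined and bounded on $[0,\infty)$, and $z(t)$ depends continuously on $z(0)$ for each $t$.*

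### Main Convergence Result

The oscillation in Proposition 1 crosses the boundary of $\mathcal U_1$ in directions where neither $f_1$ nor $h_1$ has curvature. The next condition excludes this. It is used only in part (c) of the theorem.

**Assumption 4.** *For all $i$ and $j$, the function $h_{ij}$ is constant on every line segment on which both $h_{ij}$ and $f_i(x^\star,\cdot)$ are affine.*

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold, and let $z(t)$ be the trajectory of (8) from any point of $\mathbb S$.*

*(a) Every optimal $\mathcal{RO}$ solution is Lyapunov stable, and $x(t)$ converges to the minimizer $x^\star$ of (3).*

*(b) The state $z(t)$ converges to a single optimal $\mathcal{RO}$ solution if and only if*

$$v_{ij}(t)\,h_{ij}(u_i(t))\to0\qquad\text{for all }i,j. \tag{9}$$

*(c) If Assumption 4 also holds, then $z(t)$ converges to a single optimal $\mathcal{RO}$ solution.*

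*Proof.* Stability follows from Lemma 2, which holds for every choice of $z^\star$. The necessity of (9) follows from (6) and continuity.

*Step 1: The dissipation vanishes in the limit.* The trajectory is bounded, so it has cluster points. Take any of them, say $\lim_kz(t_k)$ with $t_k\to\infty$. Let $\bar z(s)=(\bar x,\bar\lambda,\bar u,\bar v)(s)$ be the trajectory starting there, with weights $\bar a_i(s)$. By Lemma 3, $\bar z(s)=\lim_kz(t_k+s)$ for every $s\ge0$.

Since $V(z(t))$ decreases to a limit, $V(\bar z(s))$ is constant. Lemma 2 and the continuity of $D$ give $D(\bar z(s))=0$ for all $s$. That is,

$$\bar x=x^\star,\qquad B_i(\bar z)=0,\qquad\bar v_{ij}h_{ij}(u_i^\star)=0,\qquad\bar\lambda_if_i^\star=0. \tag{10}$$

The cluster point was arbitrary, so $x(t)\to x^\star$. This proves (a).

*Step 2: Complementary slackness.* We claim that either (9) or Assumption 4 implies

$$\bar v_{ij}\,h_{ij}(\bar u_i)=0\qquad\text{for all }i,j\text{ and all }s\ge0. \tag{11}$$

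Under (9), this follows by passing to the limit along $t_k+s$.

Under Assumption 4, observe that $B_i(\bar z)$ is the sum of the nonnegative tangent gaps of the concave functions $f_i(x^\star,\cdot)$ and $-\bar v_{ij}h_{ij}$. By (10), each gap is zero. A concave function lies between its chord and its tangent, so each of these functions is affine on the segment $[\bar u_i,u_i^\star]$. If $\bar v_{ij}>0$, then Assumption 4 and (10) give $h_{ij}(\bar u_i)=h_{ij}(u_i^\star)=0$. This proves (11).

*Step 3: The cluster point is optimal.* We check the four KKT conditions at $\bar z$.

- Condition (4) holds because $\bar x$ is constant.
- By (1) and (11), $\frac{d}{ds}\bar v_{ij}^2=2\bar a_i\bar v_{ij}h_{ij}(\bar u_i)=0$, so $\bar v$ is constant. Then (1) gives $\bar a_ih_{ij}(\bar u_i)\le0$ for almost all $s$, and hence for all $s$ by continuity. Since $\bar a_i>0$, this and (11) give (6).
- Let $p=\nabla_{u_i}\ell_i(x^\star,\bar u_i,\bar v_i)$, which is the velocity of $\bar u_i$. The concave function $w\mapsto\ell_i(x^\star,w,\bar v_i)-p^\top w$ is maximal at $\bar u_i$. Since $B_i(\bar z)=0$, it is also maximal at $u_i^\star$. Hence $p=\nabla_{u_i}\ell_i(x^\star,u_i^\star,\bar v_i)$, which does not depend on $s$. A bounded curve on $[0,\infty)$ with constant velocity is at rest. Thus $p=0$, which is (5).
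- With $p=0$, the identity $B_i(\bar z)=0$ reads $\ell_i(x^\star,\bar u_i,\bar v_i)=\ell_i(x^\star,u_i^\star,\bar v_i)$. By (10) and (11), this says $f_i(x^\star,\bar u_i)=f_i^\star$. For $i\ge1$ we have $f_i^\star\le0$ and $\bar\lambda_if_i^\star=0$, so (7) holds.

*Step 4: Recentering.* Since $\bar z(0)$ is optimal, we may use it as the center $z^\star$ of $V$. Then $V(z(t))$ is nonincreasing and $V(z(t_k))\to0$. Hence $z(t)\to\bar z(0)$, which proves (b) and (c). ∎

## VI. Convergence with General Uncertainty Sets

Assumption 4 can often be checked without knowing $x^\star$. It holds if, for each pair $(i,j)$, one of the following is true.

1. The function $f_i$ is strictly concave in $u_i$, or $h_{ij}$ is strictly convex. In this case the two functions are never both affine on a nontrivial segment.
2. We have $h_{ij}(w)=\|Aw-b\|^2-\rho$ for some matrix $A$, vector $b$, and scalar $\rho$. If this function is affine on a segment with direction $d$, then $Ad=0$, so it is constant there.
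3. We have $h_{ij}=e^g-1$ with $g$ convex. If $e^g$ were affine and nonconstant on a segment, its logarithm $g$ would be strictly concave there, which is impossible.

The second case covers intersections of ellipsoids, including the uncertainty sets of Examples A and C in [2]. The third case can always be arranged.

**Corollary 1.** *Consider any problem (3) that satisfies Assumptions 1–3. Run (8) with each $h_{ij}$ replaced by $\tilde h_{ij}=e^{h_{ij}}-1$. Then every trajectory in $\mathbb S$ converges to a single optimal $\mathcal{RO}$ solution of the original problem, and every such solution is Lyapunov stable.*

*Proof.* The function $\tilde h_{ij}$ is convex, has a locally Lipschitz gradient, and has the same sign as $h_{ij}$. Hence the sets $\mathcal U_i$, Assumptions 1–3, and conditions (4), (6), and (7) are unchanged. Given (6), a multiplier $v_{ij}^\star$ is nonzero only if $h_{ij}(u_i^\star)=0$, and then $\nabla\tilde h_{ij}(u_i^\star)=\nabla h_{ij}(u_i^\star)$. So (5) is unchanged as well, and the two descriptions have the same optimal solutions, including the multipliers. Assumption 4 holds for $\tilde h$ by case 3, and Theorem 1 applies. ∎

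## VII. Conclusions

Under the hypotheses of [2], the $\mathcal{RO}$ dynamics always find the robust optimal decision, but the uncertainty variables and their multipliers may oscillate forever. The full state converges to an optimal solution exactly when (9) holds. Assumption 4 guarantees this for all initial conditions, and an exponential description of the uncertainty sets always satisfies that assumption. These convergence statements all follow from the single inequality of Lemma 2.

## VIII. Appendix

### A. Proof of Lemma 1

We use two classical results.

- *Multiplier theorem* [10, Theorem 28.2]. Let $g_0,\dots,g_k$ be finite convex functions on a Euclidean space, and suppose that $g_1,\dots,g_k$ are all negative at some point. If $y^\star$ minimizes $g_0$ subject to $g_j\le0$ for $j\ge1$, then there are $\mu_j\ge0$ with $\mu_jg_j(y^\star)=0$ such that $y^\star$ minimizes $g_0+\sum_{j\ge1}\mu_jg_j$ over the whole space.
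- *Minimax theorem* [11]. Let $\mathcal U$ be nonempty, compact, and convex. If $G:\mathbb R^n\times\mathcal U\to\mathbb R$ is continuous and convex–concave, then $\inf_x\max_uG=\max_u\inf_xG$.

Let $x^\star$ minimize (3). The multiplier theorem gives $\lambda^\star\ge0$ with $\lambda_i^\star\mathcal F_i(x^\star)=0$ such that $x^\star$ minimizes $\sum_ia_i^\star\mathcal F_i$. This sum equals $\max_{u\in\mathcal U}G(\cdot,u)$, where $\mathcal U=\prod_i\mathcal U_i$ and $G(x,u)=\sum_ia_i^\star f_i(x,u_i)$. By the minimax theorem, some $u^\star\in\mathcal U$ satisfies

$$G(x^\star,u^\star)\ge\inf_xG(x,u^\star)=\max_{u\in\mathcal U}G(x^\star,u)\ge G(x^\star,u^\star).$$

Both inequalities are therefore equalities. The first gives (4). The second gives $f_i^\star=\mathcal F_i(x^\star)$ for every $i$, and hence (7). Applying the multiplier theorem to the maximization of $f_i(x^\star,\cdot)$ over $\mathcal U_i$ gives $v_i^\star$ satisfying (5) and (6).

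Conversely, let $z^\star\in\mathbb S$ satisfy (4)–(7). For $u_i\in\mathcal U_i$, conditions (5) and (6) give $f_i(x^\star,u_i)\le\ell_i(x^\star,u_i,v_i^\star)\le f_i^\star$. Thus $\mathcal F_i(x^\star)=f_i^\star$, and $x^\star$ is feasible. Let $J$ be the objective of (3). For every feasible $x$,

$$J(x)\ge\sum_{i=0}^Na_i^\star\mathcal F_i(x)\ge\sum_{i=0}^Na_i^\star f_i(x,u_i^\star)=J(x^\star)+\varphi(x).$$

Since $\varphi(x)>0$ for $x\ne x^\star$, the point $x^\star$ is the unique minimizer. ∎

### B. Proof of Lemma 3

Write (8) as $\dot z=[\Phi(z)]^+_z$, where the projection acts only on the $\lambda$ and $v$ components. The field $\Phi$ is locally Lipschitz. We use the following existence result: if $\Psi$ is globally Lipschitz, then $\dot z=[\Psi(z)]_z^+$ has a trajectory $[0,\infty)\to\mathbb S$ from each point of $\mathbb S$. This is [12, Theorem 2.5] for the polyhedron $\mathbb S$; see also [6, Proposition 2.2].

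Fix $R>V(z(0))$ and let $C=\{z\in\mathbb S:V(z)\le R\}$, which is compact. Choose a compactly supported Lipschitz function $\chi\ge0$ that equals $1$ on $C$, and apply the existence result to $\Psi=\chi\Phi$. Since $[\chi\Phi]_z^+=\chi[\Phi]_z^+$, Lemma 2 shows that $V$ is nonincreasing along the resulting trajectory. The trajectory therefore stays in $C$ and solves (8).

By Lemma 2, any two trajectories $z$ and $\tilde z$ of (8) that start in $C$ remain there. Let $L$ be a Lipschitz constant of $\Phi$ on $C$. Applying (2) to each trajectory gives, almost everywhere,

$$\tfrac12\tfrac{d}{dt}\|z-\tilde z\|^2\le(z-\tilde z)^\top\big(\Phi(z)-\Phi(\tilde z)\big)\le L\|z-\tilde z\|^2.$$

Hence $\|z(t)-\tilde z(t)\|\le e^{Lt}\|z(0)-\tilde z(0)\|$, which proves uniqueness and continuous dependence. ∎
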